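# The area error determines the discretization error in optimal control of the Laplace–Beltrami operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the box-constrained optimal control problem for $-\Delta_\Gamma y+y=u$ on a closed connected $C^4$ surface $\Gamma\subset\mathbb R^3$, with fixed control cost and bounded targets. It is discretized variationally, with linear elements on the intrinsic Delaunay triangulation of a closed oriented polyhedron $\Gamma^h$ that projects onto $\Gamma$ with degree one. Its longest edge $h$ and its largest distance $d_h$ from $\Gamma$ are assumed small. Nothing is assumed about its angles, normals or topology, and it may fold over. If $|\Gamma^h|\le\Lambda|\Gamma|$ with $\Lambda<3$, we prove that the worst-case $L^1$ error of control and state is equivalent to the area error $\big||\Gamma^h|-|\Gamma|\big|$, up to terms of order $d_h+h^2$. The number 3 is sharp. On Lipschitz surfaces and for continuous targets, the controls converge as $h\to0$ whenever the polyhedra stay bounded, converge weakly and converge in area.

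## 1 Introduction

Let $\Gamma\subset\mathbb R^3$ be a closed connected surface. This paper concerns the discretization of

$$
\begin{aligned}
&\min_{u\in L^2(\Gamma),\,y\in H^1(\Gamma)}\ \tfrac12\|y-z\|_{L^2(\Gamma)}^2+\tfrac\alpha2\|u\|_{L^2(\Gamma)}^2\\
&\text{subject to } a\le u\le b\ \text{ and }\ \int_\Gamma\nabla_\Gamma y\cdot\nabla_\Gamma\varphi+y\varphi=\int_\Gamma u\varphi\quad\forall\varphi\in H^1(\Gamma),
\end{aligned}\tag{1.1}
$$

where $\alpha>0$ and $a<b$ are fixed and $z$ is bounded.

Hinze and Vierling [HV11] suggested (1.1) as a model for distributing a surfactant on a biomembrane. They combined variational discretization [Hin05] with Dziuk's finite elements [Dzi88] on a polyhedron $\Gamma^h$ and proved second order convergence in $L^2$. Their polyhedra have vertices on $\Gamma$, have angles bounded from below, and project bijectively onto $\Gamma$. A surface reconstructed from measurements need not have any of these properties. We ask which property of $\Gamma^h$ actually decides the error.

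Shape regular meshes are the standard setting for surface finite elements; see the survey [BDN19], the graded meshes of [GMSW17] and the perturbed vertices of [DGG19]. Maximum angle conditions on surfaces are studied in [ORX12, Ish26]. In the plane, linear elements can diverge on degenerate meshes [BA76, Osw15]. They converge when the circumradii tend to zero, a condition which Kobayashi and Tsuchiya [KT15] relate to the definition of surface area.

The closest result is due to Hildebrandt, Polthier and Wardetzky [HPW06]; see also [MT04]. For polyhedral normal graphs approaching $\Gamma$, they show that *uniform* convergence of the normals, uniform convergence of the area elements, and norm convergence of the Laplace–Beltrami operators are equivalent. This equivalence concerns the exact operator of the polyhedron, and the passage to finite elements uses bounded aspect ratios.

We show that a single number, the total area, can replace these hypotheses. We keep the polyhedron and its vertices, and use linear elements on its intrinsic Delaunay triangulation in the sense of Bobenko and Springborn [BS07]. If the faces already satisfy the Delaunay condition, this is the scheme of [HV11]. Let $\mathcal E_h$ be the $L^1$ error of control and state, maximized over a fixed ball of bounded targets. Under the assumptions listed in the abstract, Theorems 2.6 and 4.3 give

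$$
c\,\big||\Gamma^h|-|\Gamma|\big|-C(d_h+h^2)\ \le\ \mathcal E_h\ \le\ C\Big(\big||\Gamma^h|-|\Gamma|\big|+d_h+h^2\Big).\tag{1.2}
$$

The constants do not depend on $\Gamma^h$, which may have degenerate triangles, folds, handles and several components. In the absence of folds, four fixed targets suffice for the lower bound.

The upper bound rests on Stokes' theorem and on the fact that Delaunay interpolation does not increase the Dirichlet energy of the position vector. The lower bound needs an exact form of Rippa's theorem [Rip90], proved in Lemma 4.1. Section 5 treats Lipschitz surfaces, without a rate. Section 6 contains examples, one of which shows that $L^1$ cannot be replaced by $L^2$ in (1.2). We do not treat the equation without zeroth order term, since our polyhedra satisfy no uniform Poincaré inequality.

Except in Section 5, $\Gamma$ is of class $C^4$. Let $d$ be its signed distance function, $\nu=\nabla d|_\Gamma$, and $H=\operatorname{div}_\Gamma\nu$. Fix a neighborhood $\mathcal N=\{|d|\le d_0\}$ on which $d$ is $C^4$ and the projection $\Pi(x)=x-d(x)\nabla d(x)$ satisfies $|D\Pi|\le2$. We write $B(\Gamma)$ for the bounded Borel functions with the supremum norm $\|\cdot\|_\infty$, and assume $z\in B(\Gamma)$.

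The solution operator $S=(-\Delta_\Gamma+1)^{-1}$ is self-adjoint in $L^2(\Gamma)$ and maps $B(\Gamma)$ into $W^{2,4}(\Gamma)$. For $s>2$ it satisfies

$$
\|Sg\|_{C^1(\Gamma)}+\|Sg\|_{H^2(\Gamma)}\le C_s\|g\|_{L^s(\Gamma)},\qquad \|Sg\|_\infty\le C\|g\|_{L^2(\Gamma)}.\tag{1.3}
$$

From $-\Delta_\Gamma x=H\nu$ we get

$$
S(x+H\nu)=x,\qquad \Delta_\Gamma\tfrac12|x|^2=2-H\nu\cdot x.\tag{1.4}
$$

With $\mathrm P_{[a,b]}$ the projection onto $[a,b]$, the unique solution of (1.1) is characterized by

$$
y=Su,\qquad p=S(y-z),\qquad u=\mathrm P_{[a,b]}(-p/\alpha).\tag{1.5}
$$

## 2 Discretization

A *polyhedron* is a closed oriented surface $\Gamma^h$, glued from finitely many nondegenerate Euclidean triangles, its *faces*, together with a continuous map $X:\Gamma^h\to\mathbb R^3$ that is an affine isometry on each face. It need not be connected, and $X$ need not be injective. We denote by $\nu_h$ the oriented unit normal and by $h$ the length of the longest side of a face.

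If $X(\Gamma^h)\subset\mathcal N$, we put $\Phi=\Pi\circ X$ and $d_h=\max|d\circ X|$. Our standing assumption is

$$
X(\Gamma^h)\subset\mathcal N,\qquad \deg\Phi=1,\qquad h+d_h\le h_0,\qquad|\Gamma^h|\le3|\Gamma|,\tag{2.1}
$$

where $h_0>0$ is small and depends only on $\Gamma$. We abbreviate

$$
r_h=d_h+h^2,\qquad\delta=\big||\Gamma^h|-|\Gamma|\big|+r_h .
$$

A function $f$ on $\Gamma$ is transferred to $\Gamma^h$ by $f_l=f\circ\Phi$. Integrals, gradients and norms without a stated domain refer to $\Gamma^h$, and $(\cdot,\cdot)$, $\|\cdot\|$ are the product and norm of $L^2(\Gamma^h)$. Constants never depend on $\Gamma^h$.

**Lemma and Definition 2.1.** *Put $n=\nabla d\circ X$, $\theta=n\cdot\nu_h$ and $\varepsilon=1-\theta+d_h$. Let $J$ be the signed Jacobian of $\Phi$.*

*(a) In suitable positively oriented orthonormal bases, $M=D\Phi$ satisfies $|M-I|\le C\varepsilon$. Moreover, $J$ has the sign of $\theta$, and $|J-\theta|\le Cd_h$.*

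*(b) For $f\in B(\Gamma)$,*

$$
\Big|\int(1-\theta)-\big(|\Gamma^h|-|\Gamma|\big)\Big|\le Cd_h,\qquad\int\varepsilon\le C\delta,\qquad\Big|\int f_l-\int_\Gamma f\Big|\le C\delta\|f\|_\infty .
$$

*(c) The set $G=\{x\in\Gamma^h: J(x)\ge\frac12,\ \Phi^{-1}(\Phi(x))=\{x\}\}$ satisfies $|\Gamma^h\setminus G|\le C\delta$. It has full measure if $\theta\ge\frac34$ everywhere.*

*For a function $v$ on $\Gamma^h$ we define $v^l=v\circ\Phi^{-1}$ on $\Phi(G)$, and $v^l=0$ elsewhere on $\Gamma$.*

*Proof.* (a) Let $t$ be a unit vector orthogonal to $n$ and $\nu_h$. In the bases $(t,\nu_h\times t)$ and $(t,n\times t)$, the orthogonal projection of the face onto $n^\perp$ has the matrix $\operatorname{diag}(1,\theta)$. Since $D\Pi=(I-dD^2d)(I-nn^T)$, we obtain $M=(I+O(d_h))\operatorname{diag}(1,\theta)$.

(b) The degree formula gives $\int Jf_l=\int_\Gamma f$. Use it first with $f=1$ and then with general $f$, together with (a).

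(c) For $\gamma\in\Gamma$ let $N(\gamma)$ be the number of preimages under $\Phi$, and let $N_\pm(\gamma)$ count those with $\pm J>0$. For almost every $\gamma$,

$$
N=N_++N_-,\qquad N_+-N_-=1.\tag{2.2}
$$

On $\{J<\frac12\}$ we have $\varepsilon\ge\frac14$. So this set has area at most $C\delta$, and the area formula gives $\int_\Gamma N_-=\int\max(-J,0)\le C\delta$. The rest of $\Gamma^h\setminus G$ has area at most $2\int_{\{N\ge2\}}N_+\le4\int_\Gamma N_-$. If $\theta\ge\frac34$, both contributions vanish. ∎

In particular $\|\varepsilon\|\le C\sqrt\delta$, because $\varepsilon$ is bounded. Measuring the tilt of the normal by the excess of area is a classical device of geometric measure theory. It yields a consistency estimate that does not require $\Phi$ to be invertible.

**Lemma 2.2.** *For $g\in B(\Gamma)$ and Lipschitz functions $v$ on $\Gamma^h$, put $R_g(v)=\langle(Sg)_l,v\rangle_{H^1}-(Jg_l,v)$. Then*

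$$
|R_g(v)|\le C\|Sg\|_{C^1(\Gamma)}\int\varepsilon\,(|\nabla v|+|v|).
$$

*Proof.* Let first $\varphi\in C^2(\Gamma)$. Apply Stokes' theorem on each face to the one-form $v\,\Phi^*({*}\mathrm d\varphi)$. The boundary terms cancel, since $\Gamma^h$ is closed and oriented. This gives

$$
\int\nabla v\cdot\operatorname{adj}(M)(\nabla_\Gamma\varphi)_l=-\int J\,(\Delta_\Gamma\varphi)_l\,v .
$$

A normal line of $\Gamma$ meets a face transversally at most once. Hence $\int|Jf_l|$ is at most $\|f\|_{L^1(\Gamma)}$ times the number of faces. The identity therefore extends by density to $W^{2,4}(\Gamma)\subset C^1(\Gamma)$.

Now take $\varphi=Sg$, so that $\Delta_\Gamma\varphi=\varphi-g$. Since $\nabla\varphi_l=M^T(\nabla_\Gamma\varphi)_l$,

$$
R_g(v)=\int\nabla v\cdot(M^T-\operatorname{adj}M)(\nabla_\Gamma\varphi)_l+\int(1-J)\varphi_l\,v .
$$

Both $M^T-\operatorname{adj}M$ and $1-J$ are $O(\varepsilon)$ by Lemma 2.1(a). ∎

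To define the finite element space we use the following facts from [BS07]. Every polyhedron has a *Delaunay triangulation* $\mathcal T$. It has the same vertices, and its edges are geodesic segments of $\Gamma^h$, which may cross several faces. Loops and multiple edges are allowed. Each $T\in\mathcal T$ is intrinsically a Euclidean triangle, whose open circumdisc is isometrically immersed in $\Gamma^h$ and contains no vertex. The angles $\beta_e,\beta_e'$ opposite an edge $e$ satisfy

$$
\kappa_e:=\tfrac12(\cot\beta_e+\cot\beta'_e)\ge0 .
$$

Every point of $\Gamma^h$, in particular every circumcenter, is within distance $h$ of a vertex. Hence the circumradius of $T$ is at most $h$, and its diameter is at most $2h$.

Let $V_h$ be the space of continuous functions that are linear on each $T\in\mathcal T$. Let $I_h$ be nodal interpolation, and put $X_h=I_hX$. We write $i,j$ for the ends of an edge $e$ of $\mathcal T$ and $\ell_e$ for its length. The cotangent formula [PP93] gives

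$$
(\nabla v,\nabla v')=\sum_e\kappa_e(v_i-v_j)(v'_i-v'_j)\quad(v,v'\in V_h),\qquad\sum_e\kappa_e\ell_e^2=2|\Gamma^h|.\tag{2.3}
$$

Define $S_h:L^2(\Gamma^h)\to V_h$ by $\langle S_hv,v_h\rangle_{H^1}=(v,v_h)$ for all $v_h\in V_h$. This operator is self-adjoint, $\|S_hv\|_{H^1}\le\|v\|$, and $S_h1=1$. The discrete problem is

$$
\min\ \tfrac12\|S_hv-z_l\|^2+\tfrac\alpha2\|v\|^2\quad\text{over }v\in L^2(\Gamma^h)\text{ with }a\le v\le b .\tag{2.4}
$$

Its solution $u_h$ is characterized by

$$
y_h=S_hu_h,\qquad p_h=S_h(y_h-z_l),\qquad u_h=\mathrm P_{[a,b]}(-p_h/\alpha).\tag{2.5}
$$

The next lemma replaces shape regularity. It does not involve $\Gamma$.

**Lemma 2.3.** *On every polyhedron, $|X-X_h|\le2h$ and*

$$
\|\nabla(X-X_h)\|^2\le2\,\big(\nabla X,\nabla(X-X_h)\big).\tag{2.6}
$$

*Let $T\in\mathcal T$, let $X_0$ be the position of a corner with the largest angle, and let $U$ be $C^2$ on the closed ball $B_T$ of radius $2h$ about $X_0$. Then on $T$*

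$$
\big|\nabla\big(U\circ X-I_h(U\circ X)\big)\big|\le|\nabla U(X_0)|\,|\nabla(X-X_h)|+4h\sup_{B_T}|D^2U| .\tag{2.7}
$$

*Proof.* The map $X$ preserves the length of curves. So $|X-X_h|\le2h$ and $|X_i-X_j|\le\ell_e$. As $\kappa_e\ge0$, (2.3) gives $\|\nabla X_h\|^2\le2|\Gamma^h|=\|\nabla X\|^2$, which is equivalent to (2.6).

Write $U(x)=U(X_0)+\nabla U(X_0)\cdot(x-X_0)+\tilde U(x)$ and $K=\sup_{B_T}|D^2U|$. The affine part contributes the first term in (2.7), and $|\nabla(\tilde U\circ X)|\le2hK$.

Let $\beta$ be the largest angle of $T$, with adjacent sides $\ell_1,\ell_2$ and opposite side $\ell_0$. The derivatives of $I_h(\tilde U\circ X)$ along the adjacent sides are bounded by $K\ell_1/2$ and $K\ell_2/2$. Its gradient is therefore bounded by $K\ell_0/\sin\beta$. This is at most $2hK$, because $\ell_0/\sin\beta$ is the diameter of the circumcircle. ∎

From now on we fix $q\in[1,2)$ and its conjugate exponent $s\in(2,\infty]$.

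**Lemma 2.4.** *For $g\in B(\Gamma)$,*

$$
\min_{v_h\in V_h}\|(Sg)_l-v_h\|_{H^1}\le C\sqrt\delta\,\|g\|_{L^s(\Gamma)} .
$$

*Proof.* We first estimate $w=X-X_h$. If $x\in T$ and $i$ is a corner of $T$, Taylor expansion of $d$ gives $|n(x)\cdot(X_i-X(x))|\le2d_h+Ch^2$. Hence

$$
|n\cdot(X-X_h)|\le Cr_h.\tag{2.8}
$$

We have $X-\Phi=(d\circ X)n$ and $|\nabla(d\circ X)|^2=1-\theta^2$, so $\|\nabla(X-\Phi)\|\le C\sqrt\delta$. Lemma 2.2, applied to the components of $x+H\nu$, together with (1.4) and (2.8), gives

$$
|(\nabla\Phi,\nabla w)|\le|(JH_ln,w)|+C\int\varepsilon(|\nabla w|+|w|)\le C\delta+C\sqrt\delta\,\|\nabla w\| .
$$

Inserting both bounds into (2.6) yields

$$
\|\nabla(X-X_h)\|^2\le C\delta.\tag{2.9}
$$

Now let $\|g\|_{L^s(\Gamma)}\le1$ and $\varphi=Sg$. Mollify $\varphi$ with radius $h$ in a fixed finite atlas, using a partition of unity. By (1.3), the result $\tilde\varphi\in C^2(\Gamma)$ satisfies $\|\tilde\varphi\|_{C^1(\Gamma)}\le C$ and $\|\varphi-\tilde\varphi\|_{H^1(\Gamma)}\le Ch$. Its extension $U=\tilde\varphi\circ\Pi$ satisfies $|D^2U(x)|\le m(\gamma)$ whenever $|\Pi(x)-\gamma|\le8h$, where

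$$
m(\gamma)^2=C+Ch^{-2}\int_{\Gamma\cap B(\gamma,Ch)}|\nabla_\Gamma^2\varphi|^2 .
$$

Note that $\|m\|_{L^2(\Gamma)}+h\|m\|_\infty\le C$. Lemma 2.1(b) therefore gives

$$
\|(\varphi-\tilde\varphi)_l\|_{H^1}^2+h^2\|m_l\|^2\le C(h^2+\delta).
$$

Take $v_h=I_h\tilde\varphi_l$. Then $|\tilde\varphi_l-v_h|\le Ch$, and (2.7) gives $|\nabla(\tilde\varphi_l-v_h)|\le C|\nabla w|+4hm_l$. The claim follows from (2.9). ∎

We introduce the error operator and a norm adapted to the exceptional set,

$$
E_hf=S_hf_l-(Sf)_l,\qquad\|v\|_*=\|v\|_{L^q(G)}+\sqrt\delta\,\|v\| .
$$

By Lemma 2.1(c) and Hölder's inequality, $\|v\|_{L^1}\le C\|v\|_*$.

**Lemma 2.5.** *For $f\in B(\Gamma)$ and $v\in L^2(\Gamma^h)$,*

$$
\|E_hf\|_{H^1}\le C\sqrt\delta\,\|f\|_\infty,\qquad\|E_hf\|_*\le C\delta\|f\|_\infty,\qquad\|S_hv\|_*\le C\|v\|_* .
$$

*Proof.* Let $\|f\|_\infty\le1$, and let $g\in B(\Gamma)$ with $\|g\|_{L^s(\Gamma)}\le1$. Put

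$$
\varphi=Sg,\qquad\eta=E_hf,\qquad\eta'=S_h(Jg_l)-\varphi_l,\qquad\tilde R(v)=R_f(v)+((J-1)f_l,v).
$$

By Lemma 2.2, both $|\tilde R(v)|$ and $|R_g(v)|$ are at most $C\int\varepsilon(|\nabla v|+|v|)\le C\sqrt\delta\|v\|_{H^1}$. For $v_h\in V_h$,

$$
\langle\eta,v_h\rangle_{H^1}=-\tilde R(v_h),\qquad\langle\eta',v_h\rangle_{H^1}=-R_g(v_h).
$$

This bounds the $H^1$-orthogonal projections of $\eta$ and $\eta'$ onto $V_h$. Lemma 2.4 bounds the complementary parts. Thus $\|\eta\|_{H^1}+\|\eta'\|_{H^1}\le C\sqrt\delta$.

Let $\varphi_h\in V_h$ be the best $H^1$ approximation of $\varphi_l$. Then

$$
(\eta,Jg_l)=\langle\eta,\varphi_l-\varphi_h\rangle_{H^1}-\tilde R(\varphi_h-\varphi_l)-\tilde R(\varphi_l)-R_g(\eta).
$$

The third term is $O(\delta)$ because $\varphi_l$ and its gradient are bounded. Each of the others is bounded by a product of two factors $O(\sqrt\delta)$. Moreover,

$$
(S_hv,Jg_l)=(v,\varphi_l+\eta')\le C\|v\|_{L^1}+C\sqrt\delta\|v\|\le C\|v\|_* .
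$$

If $g$ vanishes outside $\Phi(G)$, then $(v',Jg_l)=\int_\Gamma(v')^lg$ for all $v'\in L^2(\Gamma^h)$. Taking the supremum over such $g$ and using $J\ge\frac12$ on $G$, we get $\|\eta\|_{L^q(G)}\le C\delta$ and $\|S_hv\|_{L^q(G)}\le C\|v\|_*$. The $L^2$ parts of the norms are already controlled. ∎

We can now compare the problems (1.1) and (2.4).

**Theorem 2.6 (Order of convergence).** *Assume (2.1), and let $1\le q<2$. Then*

$$
\|u_h-u_l\|_{L^1}+\|y_h-y_l\|_{L^1}+\|p_h-p_l\|_{L^1}\le C\delta ,\tag{2.10}
$$

*the same estimate holds in $L^q(G)$, and*

$$
\|u_h-u_l\|^2+\|y_h-y_l\|_{H^1}^2+\|p_h-p_l\|_{H^1}^2\le C\delta .\tag{2.11}
$$

*The constant depends only on $\Gamma,\alpha,a,b,q$ and a bound for $\|z\|_\infty$.*

*Proof.* Put $w=u_h-u_l$. By (1.5) and (2.5),

$$
y_h-y_l=S_hw+E_hu,\qquad p_h-p_l=S_h^2w+\rho,\qquad\rho=S_hE_hu+E_h(y-z).\tag{2.12}
$$

Lemma 2.5 gives $\|\rho\|_{H^1}\le C\sqrt\delta$ and $\|\rho\|_*\le C\delta$. Since $\mathrm P_{[a,b]}$ is nondecreasing and 1-Lipschitz, there is a Borel function $0\le\chi\le1$ with

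$$
\alpha w=-\chi\,(p_h-p_l).\tag{2.13}
$$

As in [HV11], this implies $\alpha\|w\|^2\le-(p_h-p_l,w)=-\|S_hw\|^2-(\rho,w)$. Hence

$$
\alpha\|w\|\le\|\rho\| ,\tag{2.14}
$$

and (2.11) follows from (2.12).

For (2.10) we move (2.13) to $\Gamma$, where elliptic regularity is available. By the box constraints, $w$ and $W=w^l$ are bounded by $b-a$. As $w-W_l$ vanishes on $G$, we have $\|w-W_l\|_*\le C\delta$. Therefore

$$
p_h-p_l=(S^2W)_l+\rho',\qquad\rho'=\rho+S_h^2(w-W_l)+S_hE_hW+E_hSW,
$$

and $\|\rho'\|_*\le C\delta$ by Lemma 2.5. On $\Gamma$, equation (2.13) becomes $\alpha W=-\chi^l(S^2W+(\rho')^l)$. Multiply by $S^2W$, integrate and use (1.3):

$$
\alpha\|SW\|_{L^2(\Gamma)}^2\le\|(\rho')^l\|_{L^1(\Gamma)}\|S^2W\|_\infty\le C\delta\,\|SW\|_{L^2(\Gamma)} .
$$

Hence $\|S^2W\|_\infty\le C\delta$, and so $\|p_h-p_l\|_*\le C\delta$. Now (2.13) gives $\|w\|_*\le C\delta$, and (2.12) gives $\|y_h-y_l\|_*\le C\delta$. ∎

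## 3 Implementation

Compared with [HV11, Section 3], the computation needs one preparatory step.

1. Starting from the faces, flip edges with $\kappa_e<0$ until none is left. A flip unfolds two adjacent triangles into the plane and exchanges the diagonal. The process terminates [BS07] and changes neither the surface nor the number of unknowns.
2. Assemble the stiffness and mass matrices from the lengths $\ell_e$. The load vector of the target can be integrated on the overlay of $\mathcal T$ and the faces [FSSB07].
3. Solve (2.5), for instance by the semismooth Newton iteration of [HV11]. Since $p_h$ is linear on each $T$, the active sets are polygonal and the integrals involving $u_h$ can be evaluated exactly.

By the argument for (2.14), $u_h$ depends Lipschitz continuously on the target in $L^2(\Gamma^h)$. So if $z$ is the restriction of a Lipschitz function on $\mathbb R^3$, one may use $z\circ X$ in place of $z_l$ at an additional error $O(d_h)$. The projection $\Pi$ is then never evaluated.

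## 4 The converse estimate

The stiffness matrix depends only on the lengths of the Delaunay edges, and edges with $\kappa_e=0$ do not contribute to it. To recover the area error from the discrete solution, we must show that the weighted edges detect the tilt of the faces.

**Lemma 4.1.** *Let $\Gamma^h$ be a polyhedron with $h\le1$. Let $f$ be continuous on $\Gamma^h$ and of class $C^3$ on each closed face, with $|D^2f|,|D^3f|\le K$. Then, with $\partial_t$ the derivative along an edge and an absolute constant $C$,*

$$
\Big|\,\|\nabla f\|^2-\sum_e\kappa_e\ell_e\int_e(\partial_tf)^2\Big|\le C\int\big(Kh|\nabla f|+K^2h^2\big).
$$

If $f$ is linear on each face, the right-hand side vanishes. Jensen's inequality on each edge then gives Rippa's inequality $\|\nabla I_hf\|\le\|\nabla f\|$.

*Proof.* On a triangle $T\in\mathcal T$ with circumcenter $c_T$ and circumradius $R_T$, put

$$
\psi(x)=\tfrac12\big(R_T^2-|x-c_T|^2\big).
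$$

In the plane this is the familiar interpolation error of the paraboloid, see [CX04]. At distance $\sigma$ from an end of an edge $e$ it equals $\frac12\sigma(\ell_e-\sigma)$. So $\psi$ is continuous on $\Gamma^h$ and vanishes at the vertices. Furthermore $|\nabla\psi|\le h$, $0\le\psi\le h^2$, and $D^2\psi=-I$ on each $T$. The two outward normal derivatives of $\psi$ on $e$ add up to $-\kappa_e\ell_e$.

The sides of the faces cut the triangles of $\mathcal T$ into finitely many polygons. On each of them consider $Z=(\nabla\psi\cdot\nabla^\perp f)\nabla^\perp f$, where $\nabla^\perp$ is the gradient rotated by $\pi/2$. With outer normal $\mu$ and positively oriented tangent $t$,

$$
\operatorname{div}Z=-|\nabla f|^2+O(Kh|\nabla f|),\qquad Z\cdot\mu=\partial_\mu\psi\,(\partial_tf)^2-\partial_t\psi\,\partial_\mu f\,\partial_tf .
$$

Apply the divergence theorem and sum over the polygons. The first boundary term cancels except on the edges of $\mathcal T$. The second cancels except on the sides of the faces $F$. Thus

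$$
\|\nabla f\|^2=\sum_e\kappa_e\ell_e\int_e(\partial_tf)^2+\sum_F\int_{\partial F}\partial_t\psi\,\partial_\mu f\,\partial_tf+O\Big(Kh\int|\nabla f|\Big).
$$

Fix a face $F$. Since $\psi$ vanishes at its vertices, integration by parts on each side turns its contribution into $-\int_{\partial F}\psi\,B(t,t,\mu)$, where

$$
B(\xi_1,\xi_2,\xi_3)=D^2f(\xi_1,\xi_3)\,\partial_{\xi_2}f+D^2f(\xi_1,\xi_2)\,\partial_{\xi_3}f .
$$

Let $t_0$ be the direction of the longest side of $F$, and $L$ its length. The corresponding height is $2|F|/L$. So a side of length $\ell$ and direction $t$ satisfies $\ell\min_\pm|t\pm t_0|\le C|F|/L$. Also $\psi\le hL$ on $F$, and $B(t,t,\mu)$ is even in $t$. Replacing $t$ by $t_0$ therefore changes the integral by at most

$$
CKh\,|F|\max_F|\nabla f|\le C\int_F\big(Kh|\nabla f|+K^2h^2\big).
$$

What remains is $\int_{\partial F}\psi B(t_0,t_0,\mu)=\int_F\operatorname{div}\big(\psi B(t_0,t_0,\cdot)\big)$. It obeys the same bound, because $|B|\le CK|\nabla f|$ and $|\nabla B|\le C(K|\nabla f|+K^2)$. ∎

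We return to assumption (2.1). The next lemma shows that the functions in (1.4) detect the tilt. Its second step is a discrete version of Allard's tilt-excess inequality [All72].

**Lemma 4.2.** *Let $\mathbf f=x+H\nu$, $g_0=2-H\nu\cdot x$, and $\tau=\|E_h\mathbf f\|_{L^1}+\big|\int(g_0)_l\big|$. Then*

$$
\int(1-\theta^2)\le C(\tau+r_h).
$$

*Proof.* *Step 1.* Put $Y=S_h\mathbf f_l=\Phi+E_h\mathbf f$, $\zeta=X_h-\Phi$, and

$$
\Theta=2|\Gamma^h|-\|\nabla X_h\|^2=\sum_e\kappa_e\big(\ell_e^2-|X_i-X_j|^2\big)\ge0 .
$$

By the definition of $S_h$,

$$
\|Y-X_h\|_{H^1}^2+\Theta=(\mathbf f_l,Y)-2(\mathbf f_l,X_h)+\|X_h\|^2+2|\Gamma^h| .
$$

Substitute $\mathbf f_l=\Phi+H_ln$ and $X_h=\Phi+\zeta$. Lemma 2.3 and (2.8) give $|\zeta|^2+|n\cdot\zeta|\le Cr_h$, so

$$
\|Y-X_h\|_{H^1}^2+\Theta=(\mathbf f_l,E_h\mathbf f)+\int(g_0)_l-2(H_ln,\zeta)+\|\zeta\|^2\le C(\tau+r_h).\tag{4.1}
$$

*Step 2.* Let $d_i$ and $n_i$ be the values of $d\circ X$ and $n$ at the vertices, and put $D=\sum_e\kappa_e(d_i-d_j)^2$. Let $v\in V_h^3$ have the nodal values $d_in_i$. On each edge,

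$$
v_i-v_j=(d_i-d_j)n_i+O(d_h\ell_e),\qquad n_i\cdot(X_i-X_j)=d_i-d_j+O(\ell_e^2).
$$

Using (2.3), $\kappa_e\ge0$ and $|d_i|\le d_h$, we get $(\nabla X_h,\nabla v)\ge D-Cd_h$ and $\|v\|_{H^1}^2\le2D+Cd_h^2$. On the other hand, (4.1) gives

$$
(\nabla X_h,\nabla v)=\langle X_h-Y,v\rangle_{H^1}+(\mathbf f_l-X_h,v)\le C\sqrt{\tau+r_h}\,\|v\|_{H^1}+Cd_h .
$$

Hence $D\le C(\tau+r_h)$.

*Step 3.* Let $f=d\circ X$, so that $|\nabla f|^2=1-\theta^2$. Along an edge $e$ running from $i$ to $j$ we have $|\partial_tX|=1$, and therefore

$$
\ell_e\int_e\Big|\partial_tX-\frac{X_j-X_i}{\ell_e}\Big|^2=\ell_e^2-|X_i-X_j|^2 .
$$

On $e$ we also have $\partial_tf=n\cdot\partial_tX$ and $n\cdot(X_j-X_i)=d_j-d_i+O(\ell_e^2)$. It follows that

$$
\sum_e\kappa_e\ell_e\int_e(\partial_tf)^2\le C(\Theta+D+h^2)\le C(\tau+r_h).
$$

Lemma 4.1 applies to $f$ with $K$ depending only on $\Gamma$. Young's inequality absorbs the term $Ch\int|\nabla f|$ and completes the proof. ∎

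Put $u_0=(a+b)/2$ and $z_0=(1+\alpha)u_0$. The constant target $z_0$ has the optimal control $u_0$. We define the worst-case error

$$
\mathcal E_h=\sup\big\{\|u_h-u_l\|_{L^1}+\|y_h-y_l\|_{L^1}\ :\ z\in B(\Gamma),\ \|z-z_0\|_\infty\le1\big\}.
$$

**Theorem 4.3 (Lower bound).** *Assume (2.1) and $|\Gamma^h|\le\Lambda|\Gamma|$ with $\Lambda<3$. Then*

$$
\big||\Gamma^h|-|\Gamma|\big|\le C\,(\mathcal E_h+d_h+h^2),
$$

*with $C$ depending only on $\Gamma,\alpha,a,b,\Lambda$. If $\theta\ge0$ on $\Gamma^h$, the supremum in $\mathcal E_h$ may be restricted to four continuous targets that do not depend on $\Gamma^h$.*

*Proof.* Consider functions $\varphi\in H^2(\Gamma)$ with $\Delta_\Gamma\varphi=g\in B(\Gamma)$ and $\|\varphi\|_\infty+\|g\|_\infty\le C_0$. Here $C_0$ depends only on $\Gamma$ and is large enough to cover the choices below. For a fixed small $\lambda>0$, the target

$$
z=z_0+\lambda(S\varphi+\alpha\varphi-\alpha g)
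$$

satisfies $\|z-z_0\|_\infty\le1$, and $\|\lambda\varphi\|_\infty\le(b-a)/4$. By (1.5), its solution is $u=u_0+\lambda\varphi$, with $p=-\alpha u$ and $p-y+z=-\lambda\alpha g$.

Write $w=u_h-u_l$ and $\mathcal E'=\mathcal E_h+\sqrt{\delta\mathcal E_h}$. Since $|w|\le b-a$, we have $\|w\|^2\le C\mathcal E_h$. By (2.12), $E_h1=0$ and Lemma 2.5 with $q=1$,

$$
\lambda\|E_h\varphi\|_{L^1}\le\|y_h-y_l\|_{L^1}+\|S_hw\|_{L^1}\le C\mathcal E' .\tag{4.2}
$$

Where $-p_h/\alpha\in[a,b]$, we have $|p_h-p_l|=\alpha|w|$. On the remaining set $|w|\ge(b-a)/4$, so its area is at most $C\mathcal E_h$. With (2.11) this gives $\|p_h-p_l\|_{L^1}\le C\mathcal E'$. Testing the discrete adjoint equation with $1$ yields $\int(p_h-y_h+z_l)=0$, and therefore

$$
\lambda\alpha\Big|\int g_l\Big|\le\|p_h-p_l\|_{L^1}+\|y_h-y_l\|_{L^1}\le C\mathcal E' .\tag{4.3}
$$

Apply (4.2) to the three components of $\mathbf f$, which are $C^2$, and (4.3) to $\varphi=\frac12|x|^2$. These are the four fixed targets. Lemma 4.2 gives $\int(1-\theta^2)\le C(\mathcal E'+r_h)$. Since $1-\theta\le1-\theta^2+2\max(-\theta,0)$, Lemma 2.1 now implies

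$$
\delta\le C\Big(\mathcal E'+r_h+\int_\Gamma N_-\Big).\tag{4.4}
$$

If $\theta\ge0$, the last term vanishes. In general, let $A=\{N\ge2\}$. By (2.2), $N\ge3$ almost everywhere on $A$, and $N_-=0$ almost everywhere outside $A$. Take $g=1_A-|A|/|\Gamma|$, and let $\varphi$ be the solution of $\Delta_\Gamma\varphi=g$ with mean zero. The area formula and $|J|\le1+Cd_h$ give

$$
\int g_l=|\Phi^{-1}(A)|-|A|\frac{|\Gamma^h|}{|\Gamma|}\ge\int_AN-Cd_h-\Lambda|A|\ge\Big(1-\frac\Lambda3\Big)\int_AN-Cd_h .
$$

So (4.3) shows that $\int_\Gamma N_-\le C(\mathcal E'+d_h)$.

In both cases (4.4) becomes $\delta\le C(\mathcal E_h+\sqrt{\delta\mathcal E_h}+r_h)$. Young's inequality gives the claim. ∎

If all vertices lie on $\Gamma$, then $d_h\le Ch^2$ whatever the angles. Theorems 2.6 and 4.3 thus have the following consequence.

**Corollary 4.4.** *Consider a sequence of polyhedra satisfying (2.1), with $h+d_h\to0$ and $|\Gamma^h|\le\Lambda|\Gamma|$ for some $\Lambda<3$. Then $\mathcal E_h\to0$ if and only if $|\Gamma^h|\to|\Gamma|$. If the vertices lie on $\Gamma$ and $0<\beta\le2$, then*

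$$
\mathcal E_h=O(h^\beta)\iff|\Gamma^h|=|\Gamma|+O(h^\beta).
$$

## 5 The case of a Lipschitz surface

Now let $\Gamma$ be the boundary of a bounded Lipschitz domain $\Omega$, with outer normal $\nu$. The projection $\Pi$ is no longer available. We take $z\in C(\mathbb R^3)$ and use the target $z\circ X$ in (2.4). By De Giorgi's theorem, $S$ maps bounded functions to continuous ones, so $u$, $y$ and $p$ are continuous.

**Theorem 5.1.** *Consider a sequence of polyhedra in a fixed ball, with $h\to0$, $|\Gamma^h|\to|\Gamma|$ and*

$$
\int\xi(X)\cdot\nu_h\to\int_\Gamma\xi\cdot\nu\qquad\forall\xi\in C(\mathbb R^3,\mathbb R^3).\tag{5.1}
$$

*Then $\|u_h-\bar u\circ X\|\to0$ for every continuous extension $\bar u$ of $u$ to $\mathbb R^3$.*

For bounded areas, (5.1) holds for example when $\Gamma^h$ bounds a solid that converges to $\Omega$ in measure.

*Proof.* We begin with Reshetnyak's argument [Res68]. Push the area measure of $\Gamma^h$ forward by $(X,\nu_h)$ to $\mathbb R^3\times\mathbb S^2$. Any weak limit has mass $|\Gamma|$, and its first moment in the second variable is the vector measure $\nu\,\mathrm d\Gamma$. This vector measure also has total variation $|\Gamma|$. By strict convexity of the unit ball, the limit is the image of $\mathrm d\Gamma$ under $x\mapsto(x,\nu(x))$. Hence

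$$
\int\Psi(X,\nu_h)\to\int_\Gamma\Psi(x,\nu)\qquad\text{for all continuous }\Psi .\tag{5.2}
$$

Let $U$ be a smooth function and $\omega$ a smooth one-form on $\mathbb R^3$, identified with a vector field. For Lipschitz $v$, Stokes' theorem gives

$$
\big(\nabla(U\circ X),\nabla v\big)=\int\mathrm dv\wedge\big({*}\mathrm d(U\circ X)-X^*\omega\big)-\big(\operatorname{curl}\omega(X)\cdot\nu_h,\,v\big).\tag{5.3}
$$

By (5.2), $\|{*}\mathrm d(U\circ X)-X^*\omega\|$ converges to the $L^2(\Gamma)$ norm of the tangential form ${*}\mathrm dU-\omega$.

We need three density facts. Restrictions of smooth functions are dense in $H^1(\Gamma)$. Restrictions of smooth one-forms are dense among the $L^2$ forms on $\Gamma$. They are also dense, in the graph norm, among the $L^2$ forms with exterior derivative in $L^2$. To prove each of them, localize to a Lipschitz graph, mollify in the base plane, pull back by the linear projection of $\mathbb R^3$ onto that plane, and cut off away from the graph.

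Take $U=x_i$ and $v=(X-X_h)_i$ in (5.3), with $\omega$ arbitrarily close to ${*}\mathrm dx_i$ in $L^2(\Gamma)$. Since $|X-X_h|\le2h$, inequality (2.6) shows that $\|\nabla(X-X_h)\|\to0$. By (2.7),

$$
\|U\circ X-I_h(U\circ X)\|_{H^1}\to0\qquad\text{for every smooth }U.\tag{5.4}
$$

Next let $f\in C(\mathbb R^3)$, $\varphi=Sf$ and $\eta>0$. The form ${*}\mathrm d\varphi$ has the exterior derivative $(\varphi-f)\,\mathrm d\Gamma$. Choose $U$ and $\omega$ with

$$
\|U-\varphi\|_{H^1(\Gamma)}+\|\omega-{*}\mathrm d\varphi\|_{L^2(\Gamma)}+\|\operatorname{curl}\omega\cdot\nu-(\varphi-f)\|_{L^2(\Gamma)}\le\eta .
$$

For small $h$, (5.2) and (5.3) give $|\langle U\circ X,v\rangle_{H^1}-(f\circ X,v)|\le C\eta\|v\|_{H^1}$. Together with (5.4), this yields $\limsup\|S_h(f\circ X)-U\circ X\|_{H^1}\le C\eta$. Using (5.2) again and letting $\eta\to0$, we obtain

$$
\|S_h(f\circ X)-\bar\varphi\circ X\|\to0\tag{5.5}
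$$

for every continuous extension $\bar\varphi$ of $\varphi$.

Finally, extend $y$ and $p$ continuously and put $\bar u=\mathrm P_{[a,b]}(-\bar p/\alpha)$. The relations (2.12)–(2.14) remain valid when the transferred functions are replaced by these extensions composed with $X$. By (5.5), $\|\rho\|\to0$, which proves the claim for this $\bar u$. By (5.2), the choice of extension does not matter. ∎

## 6 Examples

The following examples are consequences of the theorems and involve no computation. The surface is again $C^4$.

**Example 6.1 (Schwarz lantern).** Let $\Gamma$ contain a cylinder of radius 1 and length 1. Inscribe in it the Schwarz lantern with $m\ge k$ bands of $2k$ triangles each, and triangulate the rest of $\Gamma$ regularly with mesh size of order $1/k$. Then $h\asymp1/k$. For $m\le k^2$, the lantern has the area

$$
2k\sin\frac\pi k\,\sqrt{1+m^2\Big(1-\cos\frac\pi k\Big)^2}=2\pi\sqrt{1+\frac{\pi^4m^2}{4k^4}}+O(h^2).
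$$

For $m\asymp k^{2-\beta/2}$ with $0<\beta<2$ we obtain $\mathcal E_h\asymp h^\beta$. So every order below two occurs. For $m=\lfloor ck^2\rfloor$ with small $c>0$, the method fails to converge for one of the four fixed targets.

**Example 6.2 (Noisy vertices).** Take a shape regular, quasi-uniform inscribed polyhedron that projects bijectively onto $\Gamma$. Move its vertices along the normal by $d_i=\pm\sigma$, with independent fair signs and $\sigma\le c_0h$ for a small $c_0$. The faces remain regular and $\theta\ge\frac12$. Hence $\int(1-\theta)$ is comparable to the sum of $(d_i-d_j)^2$ over the sides of the faces, up to $O(h^2)$. Since $d_h\le\sigma+Ch^2$, (1.2) and Young's inequality give

$$
c\,\frac{\sigma^2}{h^2}-Ch^2\le\mathbb E\,\mathcal E_h\le C\Big(\frac{\sigma^2}{h^2}+h^2\Big).
$$

The expected error tends to zero exactly when $\sigma=o(h)$. It is of second order exactly when $\sigma=O(h^2)$.

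**Example 6.3 (Convex polytopes and voxels).** Let $\Gamma$ be convex, and let $\Gamma^h$ be the triangulated boundary of any convex polytope satisfying (2.1). Area is monotone under inclusion of convex bodies, so $\big||\Gamma^h|-|\Gamma|\big|\le Cd_h$. Thus $\mathcal E_h\le C(d_h+h^2)$, whatever the shape of the triangles.

In contrast, let $\Gamma$ be the unit sphere, and let $\Gamma^h$ bound the union of the grid cubes with centers in the unit ball. Then $|\Gamma^h|\to6\pi=\frac32|\Gamma|$, and $\mathcal E_h$ stays bounded away from zero.

**Example 6.4 (Sharpness of the statements).** Let $\Gamma$ be the unit sphere and $\Gamma^h_0$ a shape regular, quasi-uniform, convex inscribed polyhedron.

Let $\Gamma^h$ consist of three copies of $\Gamma_0^h$, one with reversed orientation. It has degree one and $|\Gamma^h|\to3|\Gamma|$. The discrete problem decouples, so $\mathcal E_h=O(h^2)$. Hence Theorem 4.3 is false for $\Lambda=3$.

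Alternatively, add to $\Gamma_0^h$ one component made of two oppositely oriented copies of a face near a fixed point $\gamma$. Then $\delta\asymp h^2$. For continuous $z$, the discrete control on this component approaches $\mathrm P_{[a,b]}\big(z(\gamma)/(1+\alpha)\big)$ in the averaged $L^2$ sense. This value differs from $u(\gamma)$ if, for instance, $z$ is $z_0$ plus a narrow bump at $\gamma$. Then $\|u_h-u_l\|\ge c\sqrt\delta$. So the bound for the control in (2.11) is sharp, and (2.10) does not hold in $L^2(\Gamma^h)$.
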